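# Sharp variance bounds and one-sided Gaussian universality for ridge regression and kernel interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of ridge regression and kernel interpolation is derived by replacing the features with a Gaussian vector that has the same covariance. The features of an actual kernel are strongly dependent. It has been unclear whether the resulting variance formula, or even the effective rank lower bound behind the theory of benign overfitting, survives this dependence. We prove that both survive as lower bounds.

Write the Gaussian prediction for the variance as $v/(1-v)$. For every feature distribution, sample size and ridge, including zero ridge, the expected variance is at least $\theta^4v/16$. Here $\theta$ is the $L^1/L^2$ ratio of a single scalar random variable, and the exponent $4$ is optimal. For invariant kernels on the sphere, the torus or the hypercube, in any dimension, the bound improves to $v-O(v^2\log(e/v))$. Thus, when $1/n\ll v\ll1$, no such kernel fits asymptotically less noise than its Gaussian surrogate. We call this one-sided Gaussian universality. The reverse inequality is false.

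## 1 Introduction

We study how much label noise is absorbed by ridge regression and by minimum norm interpolation. This quantity is central to the theory of benign overfitting (Bartlett et al., 2020; Mallinar et al., 2022) and to the learning curves of kernel methods (Canatar et al., 2021).

Let $x$ be a random vector in a separable real Hilbert space with $0<\mathbb E\|x\|^2<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma=\mathbb E[xx^\top]$. We discard the null space of $\Sigma$ and work in its eigenbasis, so that $x=(\sqrt{\lambda_i}\,z_i)_i$ with $\mathbb E[z_iz_l]=\mathbf 1\{i=l\}$.

**Definition 1 (Variance).** Let $X$ have $n$ independent rows distributed as $x$. For $\gamma\ge0$, the variance of the estimator $\hat\beta=X^\top(XX^\top+\gamma I)^\dagger y$ is
$$V:=\big\|\Sigma^{1/2}X^\top(XX^\top+\gamma I)^\dagger\big\|_F^2 .$$

Suppose that, given $X$, the label errors are centered, uncorrelated and have variance at least $\sigma^2$. Then the excess risk, averaged over the errors, is at least $\sigma^2V$ for every regression function. Throughout, we assume that $\gamma>0$ or $\operatorname{rank}(\Sigma)>n$.

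**Definition 2 (Gaussian prediction).** Let $\kappa>0$ be the unique solution of $\gamma/\kappa+\sum_i\lambda_i/(\lambda_i+\kappa)=n$. Define
$$G=\operatorname{diag}(g_i):=\Sigma(\Sigma+\kappa I)^{-1},\qquad v:=\tfrac1n\operatorname{tr}(G^2)\in(0,1).$$

A large literature, reviewed in Appendix A, relies on the approximation
$$V\approx\frac{v}{1-v}.\tag{1}$$
Its proofs require independence or strong concentration of the $z_i$, or else a sufficiently large ridge. For kernel interpolation in fixed dimension, (1) is used as an ansatz.

Even the order of magnitude is unresolved. The lower bound of Bartlett et al. (2020) assumes independent sub-Gaussian $z_i$. They note that this excludes important kernels, and ask how far it can be relaxed. Upper bounds have since been obtained without independence (Tsigler and Bartlett, 2023; Barzilai and Shamir, 2024). However, Cheng et al. (2024, Table 2) list a matching variance lower bound for dependent features as unknown, even under strong regularization. So we ask: can dependence among the features make the variance smaller than the Gaussian theory predicts?

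**Contributions.** We answer this question with explicit, non-asymptotic inequalities.

1. <u>A lower bound for every distribution</u>: We show that $\mathbb E[V]\ge\theta^4v/16$ with no assumption beyond a finite second moment (Theorem 1). This removes independence from the effective rank lower bound of Bartlett et al. and fills the gap noted by Cheng et al. (Corollaries 1 and 2).
2. <u>The sharp constant</u>: For a class that contains all invariant kernels, the constant tends to $1$ as $v\to0$, uniformly over the spectrum, the sample size and the ridge (Theorem 2).
3. <u>Matching upper bounds</u>: Independent features attain this constant for every spectrum, and the dependence on $\theta$ is optimal (Theorem 3).

### 1.1 Main results

Beyond the spectrum, our first bound depends on only one number.

**Definition 3 (Spread).** The spread of $x$ is $\theta:=\mathbb E\|Gz\|/\|G\|_F$, where $Gz=(g_iz_i)_i$.

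Since $\mathbb E\|Gz\|^2=\|G\|_F^2$, we have $0<\theta\le1$.

**Theorem 1 (General lower bound).** For every distribution of $x$, every $n$ and every $\gamma\ge0$,
$$\mathbb E[V]\ \ge\ \frac{\theta^4}{16}\,v .$$
Moreover, for any $\delta\in(0,1)$, we have $V\ge\delta\theta^4v/144$ with probability at least $1-\delta-48/(\theta^2nv)$.

The spread is small only if most of the mean of $\|Gz\|^2$ comes from a rare event. The usual assumptions rule this out.

**Remark 1 (Bounds on the spread).**

1. By Jensen's inequality, $\theta\ge\inf_i\mathbb E|z_i|$. In particular, if $\mathbb E[z_i^4]\le B$ for all $i$, then Hölder's inequality gives $\theta^2\ge1/B$.
2. Suppose that $\sum_{i\le k}z_i^2\le\beta k$ and $\sum_{i>k}\lambda_i^2z_i^2\le\beta\sum_{i>k}\lambda_i^2$ almost surely, for $k=\#\{i:\lambda_i>\kappa\}$. Such bounds are part of the conditions on dependent features used by Barzilai and Shamir (2024) and Cheng et al. (2024). Since $g_i\le\min\{1,\lambda_i/\kappa\}\le2g_i$, they give $\|Gz\|^2\le4\beta\|G\|_F^2$, and hence $\theta^2\ge1/(4\beta)$.

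To compare Theorem 1 with the bound of Bartlett et al., recall their effective ranks
$$r_k=\frac{\sum_{i>k}\lambda_i}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2}.$$

**Corollary 1 (Effective ranks without independence).** Let $\gamma=0$, $b\ge1$ and $k^*=\min\{k\ge0:r_k\ge bn\}$. Then
$$\mathbb E[V]\ \ge\ \frac{\theta^4}{432\,b^2}\,\min\Big\{1,\ \frac{k^*}{n}+\frac{n}{R_{k^*}}\Big\},$$
where the minimum is $1$ if no such $k^*$ exists.

We obtain the exact constant under a symmetry condition that still allows strong dependence.

**Definition 4 (Balanced features).** We call $x$ balanced if, for every eigenvalue $\lambda$, the sum $\sum_{i:\lambda_i=\lambda}z_i^2$ is almost surely constant.

**Theorem 2 (Sharp lower bound).** If $x$ is balanced, then for every $n$ and every $\gamma\ge0$:

1. $\mathbb E[V]\ge\big(1-(1+\frac1n)^{-n}\big)^2\,v\ \ge\ v/4$;
2. $\mathbb E[V]\ge v-10\,v^2\log(e/v)$.

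Moreover, along any sequence of balanced problems with $v\to0$ and $nv\to\infty$, we have $V\ge(1-o_P(1))\,v$.

In such a sequence, the distribution, the dimension and the ridge may all vary with $n$. For standard decay rates the bounds take the following form.

**Corollary 2 (Examples).** Let $p>1$, $a>0$, $0<c_1\le c_2$ and $0\le\gamma\le n$. Below, $c>0$ depends only on $p,a,c_1,c_2$.

1. (**polynomial decay**) If $c_1i^{-p}\le\lambda_i\le c_2i^{-p}$ for all $i$, then $\mathbb E[V]\ge c\,\theta^4\min\{1,\frac1n(n/\gamma)^{1/p}\}$.
2. (**exponential decay**) If $c_1e^{-ai}\le\lambda_i\le c_2e^{-ai}$ for all $i$, then $\mathbb E[V]\ge c\,\theta^4\min\{1,\frac1n\log(en/\gamma)\}$.
3. (**interpolation**) If $x$ is a fixed balanced vector with $i^p\lambda_i\to c_1$, and $\gamma=0$, then
$$\liminf_{n\to\infty}\mathbb E[V]\ \ge\ \max\Big\{\frac1p,\ \Big(1-\frac1e\Big)^2\Big\}\Big(1-\frac1p\Big).$$

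In Part 3, formula (1) predicts the limit $p-1$ (Mallinar et al., 2022). Our bound is within a factor $p^2$ of this prediction.

The next result shows that Theorems 1 and 2 leave little room for improvement.

**Theorem 3 (Upper bounds).**

1. Let the $z_i$ be independent standard Gaussians or independent random signs. Along any sequence of problems with $n\to\infty$ and $v\to0$, we have $V\le(1+o_P(1))\,v$.
2. For every $\theta\in(0,1]$ and integers $d>n$, there is a problem with spread $\theta$, $v=n/d$ and $\mathbb E[V]\le\theta^4v$.
3. For every $v_0\in(0,1]$, there are balanced problems with $v\to v_0$ and $\mathbb E[V]\to e^{-v_0}\sum_{j\ge1}\frac{v_0^j}{j\cdot j!}$.
4. There are balanced problems with $v\to0$ for which $\Pr(V\ge\frac12)$ stays bounded away from zero.

At $v_0=1$, the limit in Part 3 is below $0.485$, while the constant in Part 1 of Theorem 2 tends to $(1-1/e)^2>0.399$. The same example shows that $v$ cannot be replaced by $v/(1-v)$ in our bounds. For small $v_0$ the limit is $v_0-\frac34v_0^2+O(v_0^3)$, so the error term in Part 2 of Theorem 2 is optimal up to the logarithm.

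Theorem 2 and Part 1 of Theorem 3 together give our main conclusion.

**Corollary 3 (One-sided Gaussian universality).** Consider balanced problems with $v\to0$ and $nv\to\infty$. Let $V_{\mathcal N}$ be the variance obtained when $x$ is replaced by $\mathcal N(0,\Sigma)$. Then
$$V\ \ge\ (1-o_P(1))\,V_{\mathcal N}.$$

**Connection to random projections.** When $\gamma=0$, the operator $P=X^\top(XX^\top)^\dagger X$ projects onto the span of the sample. If the sample were drawn from a determinantal point process of expected size $n$, its expectation would be exactly $G$ (Dereziński, Khanna and Mahoney, 2020; Dereziński, Liang and Mahoney, 2020). We use this expected projection as a test operator. For independent samples of dependent features, $\mathbb E[P]$ need not be close to $G$. We show that the single correlation $\operatorname{tr}(G\,\mathbb E[P])$ is nevertheless large, and that this forces $V$ to be large.

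### 1.2 Kernel regression

Let $k(u,u')=\sum_i\lambda_i\psi_i(u)\psi_i(u')$ be a Mercer kernel for the input distribution. Kernel ridge regression is the case $z_i=\psi_i(u)$ of Definition 1.

**Remark 2.** Suppose that $k$ is continuous on a compact space, and that a transitive group of homeomorphisms preserves both $k$ and the input distribution. The group then acts orthogonally on each eigenspace. Hence $\sum_{i:\lambda_i=\lambda}\psi_i(u)^2$ is constant, and the features are balanced.

<u>Dot-product and shift-invariant kernels</u>: Theorem 2 applies to all continuous dot-product kernels on the sphere or the hypercube, and to all continuous shift-invariant kernels on the torus, with uniform inputs. It needs no relation between the sample size, the dimension and the bandwidth.

<u>Laplace kernel</u>: On the sphere $\mathbb S^d$, its eigenvalues satisfy Part 3 of Corollary 2 with $p=1+1/d$ (Bietti and Bach, 2021). Interpolation therefore has $\liminf_n\mathbb E[V]\ge d/(d+1)^2$. The Gaussian ansatz predicts $1/d$.

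## 2 Lower bounds

In this section we prove Theorems 1 and 2. The supporting lemmas are proved in Appendix B.

Replacing $(x,\gamma)$ by $(x/\sqrt\kappa,\gamma/\kappa)$ leaves $V$, $G$, $v$ and $\theta$ unchanged. So we assume that $\kappa=1$, which gives
$$g_i=\frac{\lambda_i}{1+\lambda_i},\qquad\gamma+\operatorname{tr}G=n,\qquad\|G\|_F^2=nv .$$
For a matrix $W$ with $n$ rows and $r\ge0$, let $P_r(W)=W^\top(WW^\top+rI)^\dagger W$. This operator is continuous and decreasing in $r$. For $r>0$ it equals $I-(I+W^\top W/r)^{-1}$.

The first step bounds the variance by a linear statistic of $P_\gamma(X)$. Write $z^{(j)}$ for the coefficient sequence of the $j$th sample.

**Lemma 1.** For any deterministic diagonal $H$ with $0<\|H\|_F<\infty$,
$$\operatorname{tr}\big(HP_\gamma(X)\big)^2\le V\sum_{j=1}^n\|Hz^{(j)}\|^2\qquad\text{and}\qquad\mathbb E[V]\ge\frac{\big(\mathbb E\operatorname{tr}(HP_\gamma(X))\big)^2}{n\|H\|_F^2}.$$

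The main obstacle is the top of the spectrum. A few very large eigenvalues can dominate $\|x\|^2$, and then moment estimates carry no information about the other directions. The next lemma lets us flatten those eigenvalues, because doing so moves our statistic in the right direction for every sample.

**Lemma 2.** Let $H=h(\Sigma)$, where $h$ is bounded, nonnegative and nondecreasing. For $s\ge0$, let $W=X(I+s\Sigma)^{-1/2}$. Then, for every $r\ge\gamma$,
$$\operatorname{tr}\big(HP_\gamma(X)\big)\ \ge\ \operatorname{tr}\big(HP_r(W)\big).$$

We bound the expectation of the right side by adding one sample at a time.

**Lemma 3.** Let $W$ have $n$ independent rows distributed as $w$, and let $r>0$. Let $M_0,\dots,M_{n-1}\succeq0$ be deterministic, and set $B_m=(I+M_0+\dots+M_{m-1})^{-1}$. If
$$M_m\preceq\mathbb E\Big[\frac{ww^\top}{r+w^\top B_mw}\Big]\quad\text{for all }m<n,$$
then $\mathbb E[P_r(W)]\succeq I-B_n$.

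Finally, a positive ridge makes the statistic concentrate.

**Lemma 4.** In the setting of Lemma 3, suppose that $r+\|w\|^2\le Lr$ almost surely. Then $T=\operatorname{tr}(GP_r(W))$ satisfies $\operatorname{Var}[T]\le L\,\mathbb E[T]$.

**Proof of Theorem 1.** Take $s=1$ and $r=\gamma+n$ in Lemma 2. The rows of $W$ are distributed as $w=G^{1/2}z$. Therefore
$$\mathbb E[ww^\top]=G,\qquad w^\top Gw=\|Gz\|^2,\qquad\mathbb E[r+\|w\|^2]=2n.$$
Let $M=\mathbb E[ww^\top/(r+\|w\|^2)]$. Since $B_m\preceq I$, Lemma 3 applies with every $M_m=M$. Also $nM\preceq G\preceq I$, because $r\ge n$. Hence
$$\mathbb E[P_r(W)]\succeq nM(I+nM)^{-1}\succeq\tfrac n2M .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(GM)=\mathbb E\Big[\frac{\|Gz\|^2}{r+\|w\|^2}\Big]\ge\frac{(\mathbb E\|Gz\|)^2}{2n}=\frac{\theta^2v}{2}.$$
Lemma 2 now gives $\mathbb E\operatorname{tr}(GP_\gamma(X))\ge\theta^2nv/4$. Lemma 1 with $H=G$ yields $\mathbb E[V]\ge\theta^4v/16$.

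For the second claim, shrink each row to $\tilde w=w\sqrt{r/(r+\|w\|^2)}$. Then $P_r(W)\succeq P_r(\tilde W)$, $\|\tilde w\|^2\le r$, and
$$\frac{\tilde w\tilde w^\top}{r+\|\tilde w\|^2}=\frac{ww^\top}{r+2\|w\|^2},\qquad\mathbb E[r+2\|w\|^2]\le3n .$$
Repeating the argument above shows that $T=\operatorname{tr}(GP_r(\tilde W))$ has $\mathbb E[T]\ge\theta^2nv/6$. By Lemma 4 with $L=2$ and Chebyshev's inequality, $T\ge\theta^2nv/12$ except with probability at most $48/(\theta^2nv)$. By Markov's inequality, $\sum_j\|Gz^{(j)}\|^2\le n^2v/\delta$ except with probability at most $\delta$. Since $\operatorname{tr}(GP_\gamma(X))\ge T$, the first inequality of Lemma 1 completes the proof. ∎

For balanced features, the denominator in Lemma 3 is deterministic whenever $B_m$ is a function of $\Sigma$. The operator recursion then reduces to a scalar one.

**Lemma 5.** Let $x$ be balanced, let $s,r\ge0$, and let $W=X(I+s\Sigma)^{-1/2}$. Define
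$$F_r(t)=r+\sum_i\frac{\lambda_i}{1+t\lambda_i},\qquad t_0=s,\qquad t_{m+1}=t_m+\frac1{F_r(t_m)} .$$
Then $\mathbb E[P_r(W)]\succeq(t-s)\,\Sigma(I+t\Sigma)^{-1}$ for every $t\in[s,t_n]$.

Flattening thus amounts to starting the recursion at $s$ instead of $0$. We skip the initial phase, in which $F_r$ may be huge, and pay for it by replacing $t$ with $t-s$.

**Proof of Theorem 2.** Fix $s\in[0,1]$ and $r\ge\gamma$. Put $T=\operatorname{tr}(GP_r(W))$ and $\rho=\min\{t_n,1\}-s\ge0$. For $t\le1$ we have $\Sigma(I+t\Sigma)^{-1}\succeq G$, so Lemmas 5, 2 and 1 give
$$\mathbb E[T]\ge\rho\,nv\qquad\text{and}\qquad\mathbb E[V]\ge\rho^2v.\tag{2}$$

*Part 1.* Take $r=\gamma$ and $s=(1+\frac1n)^{-n}\le\frac12$. The function $tF_\gamma(t)$ is increasing and equals $n$ at $t=1$. So $t_m\le1$ implies $t_{m+1}\ge(1+\frac1n)t_m$. It follows that $t_n\ge1$, and (2) holds with $\rho=1-s$.

*Part 2.* Take $s=v$ and $r=\gamma+\eta n$, where $\eta\in[0,1]$. We claim that
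$$\rho\ \ge\ 1-\eta-5v\log(e/v).\tag{3}$$
For $0<t\le1$, write $F_r(t)=n(1+\eta+\Delta(t))$. Then
$$\Delta(t)=\frac1n\sum_ig_i^2\,\frac{(1-t)(1+\lambda_i)}{1+t\lambda_i}\ \le\ \frac vt .$$
In particular, $F_r\le3n$ on $[v,1]$.

If $t_n\ge1$, then $\rho=1-v$ and (3) holds. Otherwise, $v+\frac m{3n}\le t_m<1$ for all $m\le n$, and
$$\rho=\sum_{m=0}^{n-1}\frac1{F_r(t_m)}\ \ge\ 1-\eta-\frac1n\sum_{m=0}^{n-1}\Delta(t_m).$$
The term $m=0$ satisfies $\Delta(t_0)/n\le4v$. Indeed, if $nv\ge\frac14$, then $\Delta(t_0)\le1\le4nv$. If $nv<\frac14$, then every $g_i<\frac12$, so every $\lambda_i<1$ and $\Delta(t_0)\le2v$. The other terms satisfy
$$\frac1n\sum_{m=1}^{n-1}\Delta(t_m)\le\int_0^1\frac{v\,du}{v+u/3}=3v\log\Big(1+\frac1{3v}\Big)\le v+3v\log\frac1v .$$
This proves (3). Part 2 follows from (2) by taking $\eta=0$ and using $\rho^2\ge2\rho-1$.

*Convergence in probability.* Keep $s=v$ and take $\eta=(nv)^{-1/2}\to0$. By (2) and (3), $\mathbb E[T]\ge(1-o(1))nv$. Since $x$ is balanced, the rows of $W$ satisfy $r+\|w\|^2=F_r(v)\le3n\le3r/\eta$. Lemma 4 gives
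$$\frac{\operatorname{Var}[T]}{\mathbb E[T]^2}\le\frac3{\eta\,\mathbb E[T]}\to0,$$
so $T\ge(1-o_P(1))nv$. Also $\sum_j\|Gz^{(j)}\|^2=n^2v$ almost surely. Lemmas 1 and 2 yield $V\ge T^2/(n^2v)\ge(1-o_P(1))v$. ∎

## 3 Upper bounds

Part 1 of Theorem 3 adapts standard arguments for independent features, and its proof is in Appendix D. The other parts come from features that are coordinate vectors. Collisions between samples can then lower the variance slightly, or raise it a great deal.

**Proof of Theorem 3, Parts 2–4.** Set $\gamma=0$, and let $J$ be uniform on $\{1,\dots,d\}$, where $d>n$.

*Part 2.* Let $x=e_J$ with probability $\theta^2$, and $x=0$ otherwise. Then $\Sigma=\frac{\theta^2}dI$, $G=\frac ndI$ and $v=\frac nd$. The variable $\|Gz\|$ is a multiple of $\mathbf 1\{x\ne0\}$, so the spread is $\theta$. Let $N\sim\mathrm{Binomial}(n,\theta^2/d)$ count the rows equal to $e_1$. Since $V=\operatorname{tr}(\Sigma(X^\top X)^\dagger)$,
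$$\mathbb E[V]=\theta^2\sum_{j\ge1}\frac{\Pr(N=j)}j\ \le\ \theta^2\,\mathbb E[N]=\theta^4v .$$

*Part 3.* For $\theta=1$, the same example is balanced. Let $n,d\to\infty$ with $n/d\to v_0$. Then $N$ converges in distribution to a Poisson variable of mean $v_0$, which gives the stated limit.

*Part 4.* Let $d=n^2$ and $x=(e_J,\epsilon\zeta)$, where $\zeta$ is an independent random sign. This vector is balanced. As $\epsilon\to0$ we have $v\to1/n$, so we may choose $\epsilon>0$ with $v\le2/n$.

With probability tending to $e^{-1/2}/4$, exactly one pair of samples $j,l$ shares its value of $J$, and that pair has opposite signs. On this event the rows of $X$ are linearly independent. The last coordinate of $\hat\beta$ is then $\pm(y_j-y_l)/(2\epsilon)$, and it alone contributes $\frac12$ to $V$. ∎

## 4 Conclusions and open problems

Dependence among the features can increase the variance of ridge regression by an unbounded factor. It can push the expected variance below $v$ by at most a factor of order $\theta^4$, and for balanced features with small $v$ there is no gain to first order. In particular, when the spread is bounded below, the effective rank conditions for benign overfitting remain necessary without independence. Our results concern the variance only, and we make no claim about the Gaussian prediction for the bias.

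Two quantitative questions remain. The first is the best constant in Part 1 of Theorem 2 for large $n$, which lies between $0.399$ and $0.485$. The second is whether the logarithm in Part 2 is needed. It enters through the early steps of the recursion in Lemma 5, and none of our examples exhibits it.

**Conjecture 1.** There is an absolute constant $C$ such that $\mathbb E[V]\ge v-Cv^2$ for all balanced features.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- D. Barzilai, O. Shamir (2024). Generalization in kernel regression under realistic assumptions. *ICML*.
- D. Beaglehole, M. Belkin, P. Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*
- A. Bietti, F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- R. Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*
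- S. Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- A. Canatar, B. Bordelon, C. Pehlevan (2021). Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*.
- Y. Chen, E. Epperly, J. Tropp, R. Webber (2025). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius (2024). A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796.
- M. Dereziński, R. Khanna, M. Mahoney (2020). Improved guarantees and a multiple-descent curve for Column Subset Selection and the Nyström method. *NeurIPS*.
- M. Dereziński, F. Liang, M. Mahoney (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*.
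- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- Y. Li, W. Gan, Z. Shi, Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
- Y. Li, H. Zhang, Q. Lin (2024). Kernel interpolation generalizes poorly. *Biometrika*.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran (2022). Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv preprint.
- J. Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*
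- A. Rakhlin, X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- J. Simon, M. Dickens, D. Karkada, M. DeWeese (2023). The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *TMLR*.
- P. Sollich, A. Halees (2002). Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*.
- A. Tsigler, P. Bartlett (2023). Benign overfitting in ridge regression. *JMLR*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Zhang, W. Lu, Q. Lin (2024). The phase diagram of kernel interpolation in large dimensions. arXiv:2404.12597.

## A Additional related works

<u>The Gaussian prediction</u> (1) was derived heuristically for kernels by Canatar et al. (2021) and Simon et al. (2023), among others. Rigorous two-sided versions hold under independence or concentration assumptions (Hastie et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). They also hold for regular kernels with power-law spectrum and enough regularization (Li, Gan, Shi and Lin, 2024). Barzilai and Shamir (2024) and Cheng et al. (2024) observe that the prediction can be too optimistic when the ridge is weak.

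The result closest in spirit to ours is that of Mourtada (2022). For ordinary least squares in dimension $d\le n$, he shows that every nondegenerate design has $\mathbb E[V]\ge d/(n-d+1)$, so Gaussian design is nearly the best case. The spectrum plays no role in that regime, whereas it determines the answer in ours.

<u>Lower bounds for kernel interpolation</u> of constant order are known for the Laplace kernel and for Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023), and for periodic kernels with inputs on a grid (Beaglehole et al., 2023). Zhang, Lu and Lin (2024) find the order of the variance for dot-product kernels on the sphere when $n$ is polynomial in the dimension.

For polynomial decay, Li, Zhang and Lin (2024) prove a lower bound of order $n^{-\epsilon}$ for every $\epsilon>0$, under embedding and Hölder conditions. Corollary 2 gives a constant when $\theta$ is bounded below. That hypothesis differs from theirs, and it holds automatically for invariant kernels.

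<u>The techniques</u> we use have several precedents. The diagonal entries of $\mathbb E[P_\gamma(X)]$ are the learnabilities of Simon et al. (2023), and Lemma 1 is an inequality of Cramér–Rao type. The derivative in Lemma 2 is a regularized form of a computation familiar from double-bracket flows (Brockett, 1991). The combination of concavity and monotonicity in Lemma 3 was used by Chen et al. (2025) to analyze randomly pivoted Cholesky. For $s=0$, the recursion in Lemma 5 is a discrete form of a learning curve approximation of Sollich and Halees (2002).

## B Proofs omitted from Section 2

**Proof of Lemma 1.** Let $C=\Sigma^{1/2}X^\top(XX^\top+\gamma I)^\dagger$, so that $V=\|C\|_F^2$. Since $X_{ji}=\sqrt{\lambda_i}\,z^{(j)}_i$, the $i$th diagonal entry of $P_\gamma(X)$ is $\sum_jC_{ij}z_i^{(j)}$. Hence
$$\operatorname{tr}\big(HP_\gamma(X)\big)=\sum_{i,j}C_{ij}\,H_{ii}z_i^{(j)} .$$
The Cauchy–Schwarz inequality gives the first claim. For the second, take square roots and expectations, apply Cauchy–Schwarz again, and use $\mathbb E\sum_j\|Hz^{(j)}\|^2=n\|H\|_F^2$. ∎

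**Proof of Lemma 2.** We have $P_\gamma(X)\succeq P_r(X)$. By continuity in $r$, it therefore suffices to show that $\operatorname{tr}(HP_r(X))\ge\operatorname{tr}(HP_r(W))$ for $r>0$.

Let $D=\frac12\log(I+s\Sigma)$, a bounded diagonal operator with $We^D=X$. For $u\in[0,1]$, put
$$S=e^{uD}W^\top We^{uD},\qquad A=(I+S/r)^{-1},\qquad P=I-A=P_r(We^{uD}).$$
Differentiating in $u$ gives $S'=DS+SD$. Since $SA=AS=rP$,
$$P'=\tfrac1rAS'A=ADP+PDA .$$
Write $h_i,d_i\ge0$ for the diagonal entries of $H$ and $D$. Because $0\preceq P\preceq I$, we have $P_{ii}\ge\sum_lP_{il}^2$. Thus
$$\operatorname{tr}(HP')=2\sum_ih_id_iP_{ii}-2\sum_{i,l}h_id_lP_{il}^2\ \ge\ \sum_{i,l}P_{il}^2\,(h_i-h_l)(d_i-d_l).$$
All sums converge absolutely, since $P$ has finite rank. The right side is nonnegative, because $h_i$ and $d_i$ are both nondecreasing functions of $\lambda_i$. Integrating over $u\in[0,1]$ proves the claim. ∎

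**Proof of Lemma 3.** Let $w_1,\dots,w_n$ be the rows of $W$, and let $A_m=(I+\frac1r\sum_{j\le m}w_jw_j^\top)^{-1}$. We show by induction that $\mathbb E[A_m]\preceq B_m$. Both sides equal $I$ for $m=0$.

For any $A\succeq0$ and vectors $u,w$,
$$u^\top Au-\frac{(u^\top Aw)^2}{r+w^\top Aw}=\min_{a\in\mathbb R}\Big\{(u-aw)^\top A(u-aw)+ra^2\Big\}.$$
The right side is concave and increasing in $A$. By the Sherman–Morrison formula, the left side equals $u^\top A_{m+1}u$ when $A=A_m$ and $w=w_{m+1}$. Since $A_m$ is independent of $w_{m+1}$, Jensen's inequality and the induction hypothesis give
$$\mathbb E[A_{m+1}]\ \preceq\ B_m-B_m\,\mathbb E\Big[\frac{ww^\top}{r+w^\top B_mw}\Big]B_m\ \preceq\ B_m-B_mM_mB_m .$$
Now apply $I-N\preceq(I+N)^{-1}$ to $N=B_m^{1/2}M_mB_m^{1/2}$. The right side above is then at most $(B_m^{-1}+M_m)^{-1}=B_{m+1}$. The lemma follows from $P_r(W)=I-A_n$. ∎

**Proof of Lemma 4.** Let $A=(I+W^\top W/r)^{-1}$. Let $A_{-j}$ and $T_{-j}$ denote $A$ and $T$ with the $j$th row removed, and put $a_j=w_j^\top A_{-j}w_j\le\|w_j\|^2$. The Sherman–Morrison formula gives $Aw_j=\frac r{r+a_j}A_{-j}w_j$ and
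$$A_{-j}-A=\frac{r+a_j}{r^2}\,Aw_jw_j^\top A\ \preceq\ \frac Lr\,Aw_jw_j^\top A .$$
The left side has rank at most one and lies between $0$ and $I$. Therefore $T-T_{-j}=\operatorname{tr}(G(A_{-j}-A))\in[0,1]$. Summing over $j$,
$$\sum_j(A_{-j}-A)\ \preceq\ \frac Lr\,AW^\top WA=L\,A(I-A)\ \preceq\ L\,P_r(W).$$
Hence $\sum_j(T-T_{-j})^2\le\sum_j(T-T_{-j})\le LT$. The Efron–Stein inequality $\operatorname{Var}[T]\le\sum_j\mathbb E[(T-T_{-j})^2]$ finishes the proof. ∎

**Proof of Lemma 5.** Both $P_r(W)$ and $t_n$ are continuous in $r$, so we may assume that $r>0$. The rows of $W$ have second moment $\Sigma_s=\Sigma(I+s\Sigma)^{-1}$. Set $M_m=\Sigma_s/F_r(t_m)$. Then
$$B_m=\big(I+(t_m-s)\Sigma_s\big)^{-1}=(I+s\Sigma)(I+t_m\Sigma)^{-1}.$$
Since $x$ is balanced, almost surely
$$r+w^\top B_mw=r+\sum_i\frac{\lambda_iz_i^2}{1+t_m\lambda_i}=F_r(t_m).$$
So the hypothesis of Lemma 3 holds with equality, and
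$$\mathbb E[P_r(W)]\succeq I-B_n=(t_n-s)\,\Sigma(I+t_n\Sigma)^{-1}.$$
It remains to note that $\frac{(t-s)\lambda}{1+t\lambda}=1-\frac{1+s\lambda}{1+t\lambda}$ is increasing in $t$. ∎

## C Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Normalize $\kappa=1$. By Theorem 1, it suffices to bound the minimum in the statement by $27b^2v$. This is immediate if $v>1/(18b^2)$, so assume otherwise.

Write $\tau_k=\sum_{i>k}\lambda_i$, and let $k_0=\#\{i:\lambda_i>\frac1{2b}\}$. For $i\le k_0$ we have $g_i\ge\frac1{3b}$, so $k_0\le9b^2nv\le n/2$. Hence
$$\tau_{k_0}\ge\sum_{i>k_0}g_i\ge n-k_0\ge n/2 .$$
It follows that $r_{k_0}\ge bn$. Thus $k^*\le k_0$ and $\tau_{k^*}\ge n/2$.

For $k^*<i\le k_0$ we have $\lambda_i\le\tau_{k^*}/(bn)$. For $i>k_0$ we have $\lambda_i\le\frac32g_i$. Therefore
$$\frac{k^*}n+\frac n{R_{k^*}}\ \le\ \frac{k_0}n+\frac{k_0}{b^2n}+\frac{n\cdot\frac94nv}{(n/2)^2}\ \le\ 9b^2v+9v+9v\ \le\ 27b^2v.\qquad∎$$

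**Proof of Corollary 2.** *Parts 1 and 2.* Here we use the original scaling. We have $\kappa\le(\gamma+\operatorname{tr}\Sigma)/n\le1+\operatorname{tr}\Sigma$. In this range, $\sum_ig_i$ and $\sum_ig_i^2$ are both of order $\kappa^{-1/p}$ under polynomial decay. Under exponential decay, both are of order $\log(e+1/\kappa)$.

If $\sum_ig_i\ge n/2$, then $v$ is bounded below by a constant. Otherwise $\gamma/\kappa\ge n/2$, so $1/\kappa\ge n/(2\gamma)$. In that case $nv$ is at least of order $(n/\gamma)^{1/p}$ or $\log(en/\gamma)$, respectively. Now apply Theorem 1.

*Part 3.* Let $I_q=\int_0^\infty(1+u^p)^{-q}\,du$. Integration by parts gives $I_1=p(I_1-I_2)$, so $I_2/I_1=1-1/p$. Comparison with integrals shows that, for $q\in\{1,2\}$,
$$\sum_i\Big(\frac{\lambda_i}{\lambda_i+\alpha}\Big)^q\sim(c_1/\alpha)^{1/p}I_q\qquad\text{as }\alpha\to0 .$$
Note that $\kappa\to0$ as $n\to\infty$. For each $n$, rescale so that $\kappa=1$, and let $G_t=t\Sigma(I+t\Sigma)^{-1}$. Uniformly for $t$ in compact subsets of $(0,\infty)$,
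$$\frac{F_0(t)}n\to t^{1/p-1},\qquad\frac{\operatorname{tr}(G_t^2)}n\to\Big(1-\frac1p\Big)t^{1/p}.$$
In particular $v\to1-1/p$, and Part 1 of Theorem 2 gives the bound with constant $(1-1/e)^2$.

For the constant $1/p$, fix $0<s<t<p^{-p}$ and run the recursion of Lemma 5 with $r=0$. Suppose that $t_n<t$ for infinitely many $n$. For those $n$, every step has length at most $1/F_0(1)=1/n$, so
$$1=\sum_{m<n}(t_{m+1}-t_m)\frac{F_0(t_m)}n\le\int_s^tu^{1/p-1}\,du+o(1)\le p\,t^{1/p}+o(1).$$
This contradicts $t<p^{-p}$. Thus $t_n\ge t$ for all large $n$, and Lemma 5 gives $\mathbb E[P_0(W)]\succeq(1-s/t)G_t$. Lemmas 1 and 2 with $H=G_t$ yield
$$\mathbb E[V]\ge\Big(1-\frac st\Big)^2\frac{\operatorname{tr}(G_t^2)}n .$$
Let $n\to\infty$, then $s\to0$, and finally $t\to p^{-p}$. ∎

## D Proof of Theorem 3, Part 1

We use the splitting of the spectrum and the leave-one-feature-out identity of Bartlett et al. (2020), keeping track of the leading constant. Normalize $\kappa=1$, and let $u_i=(z_i^{(1)},\dots,z_i^{(n)})\in\mathbb R^n$. These vectors are independent. When $K=\gamma I+\sum_i\lambda_iu_iu_i^\top$ is invertible,
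$$V=\sum_i\lambda_i^2\,u_i^\top K^{-2}u_i .$$

Put $\delta=v^{1/3}$ and $k=\#\{i:\lambda_i>\delta\}$. For $i\le k$ we have $g_i\ge\delta/2$, so $k\le4nv/\delta^2=4n\delta$. For $i>k$ we have $g_i\le\lambda_i\le(1+\delta)g_i$. Hence
$$\tau:=\gamma+\sum_{i>k}\lambda_i\in[\,n-k,\ (1+\delta)n\,],\qquad\sum_{i>k}\lambda_i^2\le4nv .$$

Let $A=\gamma I+\sum_{i>k}\lambda_iu_iu_i^\top$, and fix a unit vector $a\in\mathbb R^n$. Then $a^\top Aa-\tau=\sum_{i>k}\lambda_i((a^\top u_i)^2-1)$ is a weighted sum of independent centered sub-exponential variables. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), its absolute value is $O(n\sqrt v+n\delta)=O(n\delta)$ with probability at least $1-2e^{-4n}$. A union bound over a $\frac14$-net of size at most $9^n$ shows that, with probability at least $1-2e^{-n}$, every eigenvalue of $A$ is $(1+O(\delta))n$. We work on this event, which depends only on $(u_i)_{i>k}$.

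*Terms with $i>k$.* Since $K\succeq A$, these terms sum to at most
$$\frac{1+O(\delta)}{n^2}\sum_{i>k}\lambda_i^2\|u_i\|^2 .$$
The last sum has mean $n\sum_{i>k}\lambda_i^2$ and variance at most $2n(\sum_{i>k}\lambda_i^2)^2$. So these terms contribute at most $(1+o_P(1))\frac1n\sum_{i>k}g_i^2$.

*Terms with $i\le k$.* Let $Q_i=(K-\lambda_iu_iu_i^\top)^{-1}$ and $b_i=u_i^\top Q_iu_i$. The matrix $Q_i$ is independent of $u_i$, and $A^{-1}-Q_i$ is positive semidefinite of rank at most $k$. Thus
$$\|Q_i\|\le\frac{1+O(\delta)}n,\qquad\operatorname{tr}Q_i=1+O(\delta).$$
The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives $|b_i-\operatorname{tr}Q_i|\le n^{-1/4}$ except with probability $2e^{-c\sqrt n}$. By a union bound, $\max_{i\le k}|b_i-1|=o_P(1)$. The Sherman–Morrison formula now yields, uniformly in $i\le k$,
$$\lambda_i^2\,u_i^\top K^{-2}u_i=\frac{\lambda_i^2\,u_i^\top Q_i^2u_i}{(1+\lambda_ib_i)^2}\le\|Q_i\|\,\frac{\lambda_i^2b_i}{(1+\lambda_ib_i)^2}\le\|Q_i\|\,g_i^2\max\Big\{b_i,\frac1{b_i}\Big\}\le(1+o_P(1))\frac{g_i^2}n .$$

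Adding the two contributions gives $V\le(1+o_P(1))\,v$. ∎
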